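# Exact Risk of Nonparametric Score Estimators in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of the score ∇log p are often used when the dimension d is large, where their known convergence rates say little. We compute their risk to leading order at sample sizes M polynomial in d. The density only needs a Poincaré inequality and finite Fisher information. For diagonal kernels the risk has a closed form. For curl-free kernels with M ≫ d it is given by a matrix-valued fixed point equation. In the remaining range, the curl-free Gaussian kernel yields an explicit rescaled ridge estimate of the precision matrix. We then determine when the curl-free constraint helps. For the Gaussian kernel, Lipschitz scores and d^ℓ ≪ M ≪ d^(ℓ+1), all standard regularizers converge to a projection of the score onto an explicit space of polynomial fields. Curl-free kernels win when M ≪ d, because of a single radial direction. In each later range they are no better than diagonal kernels.

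## 1. Introduction

Many probabilistic models can be sampled but have no tractable density. Training them often requires the score $s_p=\nabla\log p$, which must then be estimated from samples. Three kernel methods are standard: the kernel exponential family estimator (KEF; Sriperumbudur et al., 2017), the Stein estimator (Li & Turner, 2018), and the spectral Stein estimator (SSGE; Shi et al., 2018).

Zhou, Shi and Zhu (2020) showed that each of these is specified by a matrix-valued kernel and a spectral regularizer. Their experiments favored curl-free kernels over diagonal ones in high dimensions, with a gap that narrowed as the sample grew. Their theory cannot explain this. It fixes $d$, gives the same rate for both kernels, and assumes that the score belongs to a space of bounded functions, which excludes even Gaussian data.

In this paper we determine what these estimators compute when $d$ and $M$ grow together. Our contributions are as follows.

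- We prove a deterministic formula for the risk under Tikhonov regularization (Theorem 3.1). It covers both kernels and the critical sizes $M\asymp d^\ell$, and it uses no source condition or assumption on eigenfunctions. It extends to iterative regularizers and to the Stein estimator.
- For diagonal kernels we solve the formula explicitly (Theorem 3.3). It exhibits a multiplicative bias that is absent in regression.
- For curl-free kernels the formula requires $M\gg d$. We solve the complementary range for the Gaussian kernel (Theorem 4.1).
- We identify what each kernel learns between consecutive powers of $d$, and locate the end of the curl-free advantage at $M\approx d$ (Theorem 4.2).

**Notation.** The law $\rho$ on $\mathbb R^d$ has density $p$, covariance $\Sigma$ and Fisher information $J=\|s_p\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2(\rho)$ norm. Our kernels are translation invariant, so we take $\rho$ to be centered. The symbol $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|$ is the RKHS or operator norm. The space $\mathcal P_\ell$ consists of polynomials of degree at most $\ell$. Constants $c,C$ do not depend on $d$.

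We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $a,D>0$ we have $\mathbb P(|X|>d^aY)\le d^{-D}$ for large $d$. For deterministic quantities this means $|X|\le d^{o(1)}Y$.

## 2. Background

We first recall the estimators and then review the closest results.

### 2.1. Kernel Score Estimators

Let $k$ be a radial kernel with bandwidth $\sigma$. The diagonal and curl-free kernels are
$$\mathcal K_{\rm diag}=k\,I_d,\qquad \mathcal K_{\rm cf}=-\sigma^2\nabla_x^2k .$$
The factor $\sigma^2$ only rescales the regularization parameter. It makes $\mathcal K(x,x)=I$ in both cases.

Let $\mathcal H$ be the associated RKHS. Define $K_x:\mathbb R^d\to\mathcal H$ and $\xi_x\in\mathcal H$ by $K_x^*f=f(x)$ and $\langle\xi_x,f\rangle=\operatorname{div}f(x)$. Integration by parts gives $\mathbb E\xi_x=-\mathbb E[K_xs_p(x)]$. For i.i.d. samples $x^1,\dots,x^M$, put
$$L=\mathbb E K_xK_x^*,\qquad \hat L=\frac1M\sum_mK_{x^m}K_{x^m}^*,\qquad \hat\zeta=\frac1M\sum_m\xi_{x^m}.$$
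The estimators of Zhou et al. (2020) are
$$\hat s^g_\lambda=-g_\lambda(\hat L)\hat\zeta .$$
We omit the superscript for the Tikhonov regularizer $g_\lambda(\mu)=(\mu+\lambda)^{-1}$. KEF uses this regularizer with $\mathcal K_{\rm cf}$. SSGE uses $\mathcal K_{\rm diag}$ with $\mathbf 1_{\mu\ge\lambda}/\mu$. The Stein estimator, with the out-of-sample extension of Zhou et al., uses $\mathcal K_{\rm diag}$ with $\mathbf 1_{\mu>0}/(\mu+\lambda)$.

We write $s_\lambda$ for the minimizer of $\|f-s_p\|_\rho^2+\lambda\|f\|^2$.

### 2.2. Related Work

**Rates for score estimation.** Sriperumbudur et al. (2017) and Zhou et al. (2020) give upper bounds under source conditions. Wibisono et al. (2024) find the minimax rate for Lipschitz scores in fixed dimension, up to logarithms. Baliga (2026) finds the worst-case sample complexity over a class of smooth high-dimensional densities, up to a constant in the exponent. These results do not evaluate the risk at a given density, which is needed to compare two estimators.

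**Denoising objectives.** Exact learning curves are known for denoising score matching with random features (George & Macris, 2026) and with kernels in a regime where they linearize (Latourelle-Vigeant et al., 2026). Wang (2026) proves polynomial lower bounds for kernel denoisers when the data have one non-Gaussian direction. These objectives have regression labels. The estimators studied here have a divergence term instead.

**Kernel regression.** El Karoui (2010) linearized scalar kernel matrices for $M\asymp d$. Polynomial barriers are due to Ghorbani et al. (2021) and Donhauser et al. (2021). Misiakiewicz and Saeed (2024) prove a risk formula under concentration assumptions on the eigenfunctions, which they verify on the sphere.

Our proof uses the leave-one-out resolvent method (Silverstein & Bai, 1995). Its combination with Lipschitz concentration and a contraction argument follows Louart and Couillet (2018). There are two additional difficulties. A curl-free kernel adds an operator of rank $d$ for each sample, and $\xi_x$ lies outside the range of that operator.

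## 3. Exact Risk of Score Estimators

Throughout, $\rho$ has a bounded Poincaré constant, $\operatorname{tr}\Sigma\asymp d$, and $M$ is polynomial in $d$. The kernel is a scale mixture of Gaussians, such as the Gaussian or inverse multiquadric kernel. Its bandwidth satisfies $\sigma^2\asymp d$, the scale of the median heuristic. Appendix A lists the precise assumptions, and the later appendices contain the proofs.

Put $\tau=M\lambda$. We always assume that $\lambda$ is deterministic, $\lambda\le C$ and $1/\tau\prec1$.

### 3.1. A General Formula

Consider the following equations for a positive definite matrix field $W(x)\in\mathbb R^{d\times d}$ and an operator $\bar R$ on $\mathcal H$:
$$W(x)=(I+K_x^*\bar RK_x)^{-1},\qquad \bar R=\big(\tau+M\,\mathbb E[K_xW(x)K_x^*]\big)^{-1}.\tag{1}$$
Set $b(x)=K_x^*\bar R\xi_x$ and
$$\bar s_\lambda=M\bar R\,\mathbb E\big[K_x\big(s_p(x)+W(x)b(x)\big)\big],\qquad \bar\eta_x=\xi_x+K_xW(x)\big(\bar s_\lambda(x)-b(x)\big).\tag{2}$$
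Primes denote the same objects at a second parameter $\lambda'$. Let the bounded operator $B$ solve
$$B=M\bar R\,\mathbb E\big[K_x\big(I+W(x)K_x^*BK_xW'(x)\big)K_x^*\big]\bar R',\tag{3}$$
and put $V(\lambda,\lambda')=\mathbb E\langle\bar\eta_x,B\bar\eta_x'\rangle$.

**Theorem 3.1 (Tikhonov Regularization).** *Suppose Assumptions A.1 and A.2 hold. Let $r=1$ for the diagonal kernel and $r=d$ for the curl-free kernel. Suppose $M\ge r$, and put $\varepsilon=d^{-1/2}+(r/M)^{1/2}$. Then (1) and (3) have unique solutions, and*
$$\|\mathbb E\hat s_\lambda-\bar s_\lambda\|_\rho\prec\varepsilon\sqrt J,\qquad \mathbb E\langle\hat s_\lambda-\bar s_\lambda,\hat s_{\lambda'}-\bar s_{\lambda'}\rangle_\rho=V(\lambda,\lambda')+O_\prec(\varepsilon J).$$
*In particular,*
$$\mathbb E\|\hat s_\lambda-s_p\|_\rho^2=\|\bar s_\lambda-s_p\|_\rho^2+V(\lambda,\lambda)+O_\prec(\varepsilon J).$$
*The loss also concentrates: $\operatorname{Var}\|\hat s_\lambda-s_p\|_\rho\prec J/d$.*

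The error is measured against $J$, the risk of the zero estimator.

*Proof Outline.* Let $R_{-1}$ be the resolvent built without the first sample. That sample acts on the estimator through the $d\times d$ matrix $K_{x^1}^*R_{-1}K_{x^1}$. We freeze $x^1$ and show that this matrix concentrates over the other samples. The reason is that the Poincaré inequality makes the interaction between any two samples $O_\prec(\varepsilon)$ in operator norm. This gives (1). Averaging the normal equation gives (2), and testing it against a second estimator gives (3). ∎

### 3.2. Regularization Schemes

Since Theorem 3.1 allows two different parameters, it extends by linearity.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\varepsilon\le d^{-c}$ and $\tau\ge c$. Suppose that $g_\lambda$ is Lipschitz on $[0,1]$, with*
$$|g_\lambda(\mu)|\le\frac C{\mu+\lambda},\qquad \Big|\frac{d}{d\mu}\big[(\mu+\lambda)g_\lambda(\mu)\big]\Big|\le\frac{C\lambda}{(\mu+\lambda)^2}.\tag{4}$$
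*There are numbers $\pi_i$ and $\lambda_i\in[\lambda,2\lambda]$, constructed from $g_\lambda$ and $M$ alone, such that*
$$\big(\mathbb E\|\hat s^g_\lambda-s_p\|_\rho^2\big)^{1/2}=\Big(\Big\|\sum_i\pi_i\bar s_{\lambda_i}-s_p\Big\|_\rho^2+\sum_{i,j}\pi_i\pi_jV(\lambda_i,\lambda_j)\Big)_+^{1/2}+o(\sqrt J).$$
*This covers the Landweber iteration and the $\nu$-method with $\nu\ge2$. The conclusion also holds for the Stein estimator when $\tau\asymp1$.*

### 3.3. Diagonal Kernels

Let $\mu_j$ be the eigenvalues of the integral operator of $k$ on $L^2(\rho)$. Define $\kappa>\lambda$ and $q<1$ by
$$\frac\lambda\kappa+\frac1M\sum_j\frac{\mu_j}{\mu_j+\kappa}=1,\qquad q=\frac1M\sum_j\frac{\mu_j^2}{(\mu_j+\kappa)^2}.$$

**Theorem 3.3.** *For the diagonal kernel, under the assumptions of Theorem 3.1,*
$$\mathbb E\|\hat s_\lambda-s_p\|_\rho^2=\Big\|\frac\kappa\lambda s_\kappa-s_p\Big\|_\rho^2+\frac q{1-q}\Big\|\frac\kappa\lambda s_\kappa\Big\|_\rho^2+O_\prec(\varepsilon J),$$
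*and $\|\mathbb E\hat s_\lambda-(\kappa/\lambda)s_\kappa\|_\rho\prec\varepsilon\sqrt J$.*

**Remark 3.4 (Regression).** For regression on the true values $s_p(x^m)$, the formula of Misiakiewicz and Saeed (2024) reads $\|s_\kappa-s_p\|_\rho^2/(1-q)$. There, sampling raises the effective ridge from $\lambda$ to $\kappa$. In score estimation it also multiplies the mean by $\kappa/\lambda$, and the variance scales with the fitted field rather than the residual.

## 4. Comparison of Hypothesis Spaces

In this section $k(x,y)=e^{-|x-y|^2/2\sigma^2}$. We begin with the range that Theorem 3.1 leaves open for curl-free kernels. Put
$$u=\frac{\operatorname{tr}\Sigma}{\sigma^2},\qquad \gamma=1-(1+u)e^{-u},\qquad a=1+\frac\gamma\tau,\qquad \alpha=\frac{(\tau+\gamma)e^u\sigma^2}{2M}.$$
With $\hat\Sigma=M^{-1}\sum_mx^m(x^m)^{\mathsf T}$, define
$$\Theta=\frac{d\,(\hat\Sigma+\alpha)^{-1}}{\operatorname{tr}[\hat\Sigma(\hat\Sigma+\alpha)^{-1}]},\qquad \beta=\frac1{\sigma^2}\Big(\frac{d\,ue^{-u}}\tau-\frac a2\operatorname{tr}[\Theta(\Sigma-\hat\Sigma)]\Big).$$

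**Theorem 4.1.** *Suppose Assumptions A.1 and A.2 hold with the Gaussian kernel, and $\tau+1/\tau\prec1$. Let*
$$A_{\rm diag}=a(\hat\Sigma+2\alpha)^{-1},\qquad A_{\rm cf}=a\Theta+\beta I .$$
*For either kernel and the corresponding matrix $A$,*
$$\frac1d\|\hat s_\lambda(x)+Ax\|_\rho^2\prec(1+M/d)^{C_0}\,(d^{-1/2}+M^{-1}),$$
*where $C_0$ is an absolute constant.*

The loss of $-Ax$ equals $J-2\operatorname{tr}A+\operatorname{tr}(A\Sigma A)$. The error in Theorem 4.1 vanishes up to $M=d^{1+c}$, so its range overlaps that of Theorem 3.1. Polynomially large $\tau$ is simpler, since $\mathbb E\|\hat s_\lambda-s_\lambda\|_\rho^2\prec J/\tau$ by Lemma D.2. Together these results give the risk of KEF with the Gaussian kernel at every polynomial sample size.

We next compare the kernels between critical sizes. Fix an integer $\ell\ge0$ and define
$$\mathcal F_{\rm diag}=(\mathcal P_\ell)^d,\qquad \mathcal F_{\rm cf}=\begin{cases}\nabla\mathcal P_{\ell+1},&\ell\text{ odd},\\ \nabla\mathcal P_{\ell+1}+\mathbb R\,|x|^\ell x,&\ell\text{ even}.\end{cases}$$
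For each kernel, let $\Pi$ be the $L^2(\rho)$ projection onto its space $\mathcal F$, and let $\mathcal R=\|s_p-\Pi s_p\|_\rho^2$. We allow any regularizer such that, on $[0,1]$,
$$|g_\lambda(\mu)|\le\frac C{\mu+\lambda},\qquad |1-\mu g_\lambda(\mu)|\le\frac{C\lambda}{\mu+\lambda}.\tag{5}$$
This includes KEF, Stein, SSGE, the Landweber iteration, and the $\nu$-method with $\nu\ge1$.

**Theorem 4.2.** *Suppose Assumptions A.1–A.3 and (5) hold. Let $d^{\ell+2\delta}\le M\le d^{\ell+1-\delta}$ for a fixed $\delta>0$. Then $J\asymp d$, and the following hold.*

1. *For either kernel and every $\lambda$ with $1/\tau\prec1$, we have $\mathbb E\|\hat s^g_\lambda-s_p\|_\rho^2\ge\mathcal R-O(d^{1-c})$.*
2. *If $d^\delta/M\le\lambda\le d^{-\ell-\delta}$, then $\mathbb E\|\hat s^g_\lambda-\Pi s_p\|_\rho^2=O(d^{1-c})$, so this bound is attained.*
3. *The optimal risks compare as follows.*

| Sample size | $\mathcal R_{\rm diag}$ | $\mathcal R_{\rm cf}$ |
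|---|---|---|
| $1\ll M\ll d$ | $J$ | $J-d^2/\operatorname{tr}\Sigma$ |
| $d\ll M\ll d^2$ | $J-\operatorname{tr}\Sigma^{-1}$ | $J-\operatorname{tr}\Sigma^{-1}$ |
| $d^\ell\ll M\ll d^{\ell+1}$, $\ell\ge2$ | $\lVert s_p-\Pi_{\rm diag}s_p\rVert_\rho^2$ | $\mathcal R_{\rm diag}+\lVert\Pi_{\rm diag}s_p-\Pi_{\rm cf}s_p\rVert_\rho^2+O(\sqrt d)$ |

**Remark 4.3 (KEF).** The gain in the first row has order $d$. It comes entirely from the field $x$, which lets KEF fit an isotropic Gaussian. In Theorem 4.1 the same effect appears as the normalization $\operatorname{tr}(\Theta\hat\Sigma)=d$. This is consistent with the autoencoder experiments of Zhou et al. (2020). Their batch size is 64, and the two kernels separate sharply at latent dimensions 64 and 128.

**Remark 4.4 (Stein and SSGE).** These estimators take values in a subspace of $\mathbb R^d$ of dimension at most $M$. Under Assumption A.3, $\mathbb E[s_ps_p^{\mathsf T}]\preceq CI$, so their loss is at least $J-CM$. Their failure in the first row therefore holds for every $\lambda$ and every bandwidth.

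## 5. Conclusion

We computed the high-dimensional risk of kernel score estimators for general densities with a Poincaré inequality. Between critical sample sizes, the curl-free Gaussian kernel improves on the diagonal one only when there are fewer samples than dimensions.

Several cases remain open. We do not treat well-separated mixtures, whose Poincaré constant is large, or values of $\lambda$ polynomially below $1/M$. At the critical sizes we do not treat the sharp cut-off of SSGE, and we have not derived a ranking of the two kernels from the risk formula.

---

Appendix A lists the assumptions and the known results we use. Appendix B proves the results of Section 3. Appendices C and D prove Theorems 4.1 and 4.2.

## A. Assumptions and Technical Results

**Assumption A.1.** The density $p$ is positive, centered and $C^1$, with $J<\infty$ and $\operatorname{tr}\Sigma\ge cd$. It satisfies $\operatorname{Var}_\rho f\le C\,\mathbb E|\nabla f|^2$ for locally Lipschitz $f$. The sample size satisfies $d^c\le M\le d^C$.

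**Assumption A.2.** The kernel is $k(x,y)=\mathbb E_\chi\exp(-\chi|x-y|^2/2\sigma^2)$, where $\sigma^2\asymp d$ is deterministic. The variable $\chi>0$ has a fixed law with $\mathbb E\chi=1$ and $\mathbb E\chi^3<\infty$.

The Gaussian kernel has $\chi=1$. The inverse multiquadric kernel has $\chi$ equal to a squared standard normal variable.

**Assumption A.3.** The kernel is Gaussian, and $\log p$ is $C^2$ with $\sup_x\|\nabla^2\log p(x)\|\le C$.

We use four known facts.

**(T1)** (Ledoux, 2001.) The Poincaré inequality passes to product measures with the same constant. It implies $\mathbb P(|F-\mathbb EF|>t)\le Ce^{-ct}$ for 1-Lipschitz $F$. Taking $F=|A^{1/2}x|$ gives $x^{\mathsf T}Ax=\operatorname{tr}A\Sigma+O_\prec(\sqrt d)$ for $0\preceq A\preceq I$.

**(T2)** (Minsker, 2017.) Let $X_m$ be independent centered self-adjoint operators. Suppose $\|X_m\|\le b$, $\|\sum\mathbb EX_m^2\|\le b$ and $\operatorname{tr}\sum\mathbb EX_m^2\le Tb$, with $T\ge1$. Then $\mathbb P(\|\sum X_m\|>1/2)\le CTe^{-c/b}$.

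**(T3)** (Paulin et al., 2016, Theorem 4.2.) Let $X$ be a bounded symmetric matrix depending on independent variables, and let $X^{(j)}$ be obtained by resampling the $j$-th one. Put $\mathcal V=\frac12\sum_j\mathbb E'(X-X^{(j)})^2$, where $\mathbb E'$ averages over the resampling. For each integer $n\ge1$,
$$\mathbb E\operatorname{tr}(X-\mathbb EX)^{2n}\le(4n-2)^n\,\mathbb E\operatorname{tr}\mathcal V^n .$$

**(T4)** (Steinwart et al., 2006.) For the Gaussian kernel, a function $\phi=e^{-|x|^2/2\sigma^2}h$ has squared RKHS norm
$$\|\phi\|_k^2=\sum_j\sigma^{2j}|\nabla^jh(0)|^2/j! .$$
The curl-free RKHS consists of the fields $\nabla\phi$, with $\|\nabla\phi\|=\|\phi\|_k/\sigma$.

Whenever we take expectations of bounds involving $\prec$, the variables have polynomially bounded moments after normalization. Exceptional events therefore contribute $O(d^{-D})$ for every $D$.

## B. Proofs for Section 3

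### B.1. Reduction

Write $k(x,y)=\mathbb Ee^{i\Omega\cdot(x-y)}$, where $\Omega=\sqrt\chi Z/\sigma$ and $Z$ is standard normal in $\mathbb R^d$.

For the curl-free kernel, $K_xv$ and $\xi_x$ are isometrically represented by $i\sigma(\Omega\cdot v)e^{i\Omega\cdot x}$ and $-\sigma|\Omega|^2e^{i\Omega\cdot x}$. Their norms are $|v|$ and $O(\sqrt d)$. Their Lipschitz constants in $x$ are $O(d^{-1/2}|v|)$ and $O(1)$.

The diagonal problem splits into $d$ scalar problems, with representations $e^{i\Omega\cdot x}$ and $i\Omega_je^{i\Omega\cdot x}$. The second has norm $1/\sigma$. Both are $O(d^{-1/2})$-Lipschitz. We treat these scalar problems separately and sum the results.

Since $\mathbb E[x_j(s_p)_j]=-1$, each coordinate of $s_p$ has norm at least $c$, and $J\ge cd$. We divide $\xi$ by the norm of the target. Both cases then take the form
$$K_x:\mathbb R^r\to\mathcal H,\quad\|K_x\|\le1,\quad\|\xi_x\|\le C,\quad\mathbb E\xi_x=-\mathbb E[K_xs(x)],\quad\|s\|_\rho=1,$$
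where $K_x$ and $\xi_x$ are $Cd^{-1/2}$-Lipschitz.

Write $K_m=K_{x^m}$ and
$$\Xi=M\hat\zeta,\qquad R=(\tau+M\hat L)^{-1},\qquad \hat s=-R\Xi,\qquad\Lambda=I+ML,\qquad w_0=\frac{\tau}{1+\tau}.$$
Note that $1/w_0\prec1$. For an operator $T$, put $\|T\|_\Lambda=\|\Lambda^{1/2}T\Lambda^{1/2}\|$.

A subscript $-m$ means that sample $m$ is deleted from the sums, with $\tau$ unchanged. With $\hat W_m=(I+K_m^*R_{-m}K_m)^{-1}$, the Woodbury identity gives
$$R_{-m}-R=R_{-m}K_m\hat W_mK_m^*R_{-m},\qquad K_m^*R=\hat W_mK_m^*R_{-m},\qquad w_0I\preceq\hat W_m\preceq I.\tag{6}$$
By Cauchy–Schwarz, any random vector $e$, possibly dependent on $x\sim\rho$, satisfies
$$\|\Lambda^{-1/2}M\,\mathbb E[K_xe]\|\le(M\,\mathbb E|e|^2)^{1/2}.\tag{7}$$

### B.2. The Resolvent

**Lemma B.1.** *With probability $1-d^{-D}$ we have $\|R\|_\Lambda\le C_D(1+\tau^{-1}\log M)$. Moreover,*
$$\tau\|\hat s\|^2+\sum_m|\hat s(x^m)|^2=\|R^{1/2}\Xi\|^2\prec M,\qquad\|\hat s\|_\rho\prec1 .$$
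*The same bounds hold with one or two samples deleted. They do not require $M\ge r$.*

*Proof.* Apply (T2) to $(ML+t)^{-1/2}(K_mK_m^*-L)(ML+t)^{-1/2}$, with $t=C_D\log M$, $b=1/t$ and $T=Mr$. This gives $ML\preceq2M\hat L+t$, and hence the first claim. Deleting a sample changes $M\hat L$ by at most 1 in norm.

The bounded differences inequality gives $\|\Xi-\mathbb E\Xi\|\prec\sqrt M$, and (7) gives $\|\Lambda^{-1/2}\mathbb E\Xi\|\le\sqrt M$. The remaining claims follow from the first. ∎

Let $\mathcal W$ be the set of measurable fields with $w_0I\preceq W(x)\preceq I$. For $W\in\mathcal W$ define
$$A_W=M\,\mathbb E[K_xW(x)K_x^*],\qquad R_W=(\tau+A_W)^{-1},\qquad\Psi W(x)=(I+K_x^*R_WK_x)^{-1}.$$
Since $\tau+A_W\succeq w_0\Lambda$,
$$\|R_W\|_\Lambda\le w_0^{-1},\qquad\|R_W-R_{\tilde W}\|_\Lambda\le w_0^{-2}\|W-\tilde W\|_\infty .\tag{8}$$

**Lemma B.2.** *The map $\Psi$ has a unique fixed point $W$. Every $\tilde W\in\mathcal W$ satisfies $\|\tilde W-W\|_\infty\prec\|\tilde W-\Psi\tilde W\|_\infty$.*

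*Proof.* The map $\Psi$ sends every positive field into $\mathcal W$. On $\mathcal W$ use Thompson's metric: the logarithm of the least $t\ge1$ such that $t^{-1}W_2\preceq W_1\preceq tW_2$ everywhere. Here $t\le1/w_0$. This metric and the uniform distance agree up to a factor $1/w_0$ in either direction, so the space is complete.

If $W_1\preceq tW_2$, then $R_{W_2}\preceq tR_{W_1}$. Since $K_x^*R_{W_1}K_x\preceq I/\tau$, it follows that
$$\Psi W_1\preceq\frac{\tau+t}{\tau+1}\,\Psi W_2 .$$
The derivative of $\log(\tau+t)$ with respect to $\log t$ is at most $(1+\tau w_0)^{-1}$. Thus $\Psi$ contracts by this factor. Both claims follow because $1/(\tau w_0)\prec1$. ∎

**Lemma B.3.** *We have $\|\mathbb ER_{-1}-\bar R\|_\Lambda\prec\varepsilon$. Uniformly over deterministic $U,U':\mathbb R^{r+1}\to\mathcal H$ of norm at most 1,*
$$\|U^*\Lambda^{1/2}(R_{-1}-\bar R)\Lambda^{1/2}U'\|\prec\varepsilon .\tag{9}$$

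*Proof.* **Fluctuations.** We argue for $R$; the proof for $R_{-1}$ is the same. Put $Y=\Lambda^{1/2}[U,U']$ and $F_j(x)=K_x^*R_{-j}Y$. By Lemma B.1, $\|\Lambda^{1/2}R_{-j}Y\|\prec1$. Hence
$$\|\mathbb E_xF_j^*F_j\|\prec1/M,\qquad\mathbb E_x\|F_j\|^2\prec r/M,\qquad\operatorname{Lip}(F_j)\prec d^{-1/2}.$$
By (T1), $\|F_j(x)\|\prec\varepsilon$ whenever $x\sim\rho$ is independent of $R_{-j}$.

By (6), the variance proxy of $X=Y^*RY$ satisfies
$$\mathcal V\preceq\sum_j\|F_j(x^j)\|^2F_j(x^j)^*F_j(x^j)+\sum_j\mathbb E_x\big[\|F_j\|^2F_j^*F_j\big].$$
The second sum has norm $O_\prec(\varepsilon^2)$. So does the first, because (6) gives
$$\sum_jF_j(x^j)^*F_j(x^j)\preceq w_0^{-2}\,Y^*R(M\hat L)RY\preceq w_0^{-2}\,Y^*RY .$$
Now (T3), with $n$ arbitrarily large, yields $\|X-\mathbb EX\|\prec\varepsilon$.

**Mean.** Let $\tilde W(x)=(I+K_x^*(\mathbb ER_{-1})K_x)^{-1}$ and $\tilde R=R_{\tilde W}$. The fluctuation bound, applied conditionally on $x^1$, gives $\|\hat W_1-\tilde W(x^1)\|\prec\varepsilon$. The resolvent identity, exchangeability and (6) give
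$$\mathbb ER-\tilde R=M\tilde R\,\mathbb E\big[K_1(\tilde W(x^1)-\hat W_1)K_1^*R_{-1}\big]+\tilde RA_{\tilde W}\,\mathbb E(R-R_{-1}).$$
For unit vectors $v,v'$, both $M\|\tilde R\Lambda^{1/2}v\|_\rho^2$ and $M\|R_{-1}\Lambda^{1/2}v'\|_\rho^2$ are $O_\prec(1)$. By Cauchy–Schwarz, the first term is therefore $O_\prec(\varepsilon)$ in $\|\cdot\|_\Lambda$.

Also $0\preceq\mathbb E(R_{-1}-R)\preceq\mathbb E[R_{-1}LR_{-1}]$, and the last operator is $O_\prec(1/M)$ in that norm. The same then holds for the second term, since $A_{\tilde W}\preceq\Lambda$.

Thus $\|\mathbb ER_{-1}-\tilde R\|_\Lambda\prec\varepsilon$, which implies $\|\tilde W-\Psi\tilde W\|_\infty\prec\varepsilon$. Lemma B.2 and (8) allow us to replace $\tilde R$ by $\bar R$. ∎

### B.3. Proof of Theorem 3.1

**Deleting one sample.** Write $x=x^1$, $\eta=\xi_x+K_x\hat s(x)$ and $\Delta=\hat s_{-1}-\bar s$. The field $\Delta$ is independent of $x$. By (7), (8) and Lemma B.1, $\|\bar s\|_\rho+\|\Delta\|_\rho\prec1$.

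The normal equation and definition (2) give
$$\tau\hat s+\sum_m\big(\xi_{x^m}+K_m\hat s(x^m)\big)=0,\qquad\tau\bar s+M\,\mathbb E\bar\eta_x=0.\tag{10}$$
The first identity implies
$$\hat s=\hat s_{-1}-R_{-1}\eta,\qquad\hat s(x)=\hat W_1\big(\hat s_{-1}(x)-K_x^*R_{-1}\xi_x\big).\tag{11}$$
Let $D_x=[K_x,\xi_x]$. Applying (9) conditionally on $x$ to $\Lambda^{-1/2}D_x$, we obtain
$$\eta=\bar\eta_x+K_xW(x)\Delta(x)+K_xe,\qquad\mathbb E|e|^2\prec\varepsilon^2.\tag{12}$$
Also $\mathbb E\|\eta\|^2\prec1$ and $\mathbb E\|R_{-1}\eta\|_\rho^2\prec1/M$. It therefore suffices to find the mean and second moments of $\Delta$.

**The mean.** Take expectations in (10) and insert (11) and (12). This gives
$$\mathbb E\Delta=\bar R\big(\tau\,\mathbb E[R_{-1}\eta]-M\,\mathbb E[K_xe]\big).$$
Since $\|\tau R_{-1}\|\le1$, (7) and (8) imply $\|\mathbb E\Delta\|_\rho\prec\varepsilon$.

**The covariance.** Let $H(x)$ be a deterministic $r\times r$ matrix field with $\|H\|_\infty\prec1$. Define
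$$G=\mathbb E[K_xH(x)K_x^*],\qquad P=M\bar RG,\qquad B_H=P\bar R',\qquad\mathcal TH(x)=W(x)K_x^*B_HK_xW'(x).$$
By (7) and (8), $\|\bar R^{-1/2}Pf\|\prec\sqrt M\|f\|_\rho$. Consequently,
$$(1+\sqrt\tau)\|Pf\|+\sqrt M\|Pf\|_\rho\prec\sqrt M\|f\|_\rho,\qquad\|P\Lambda^{-1/2}\|+\|B_H\|\prec1.\tag{13}$$

Pair the normal equation with $P(\hat s'-\bar s')$, which is symmetric in the samples. Exchangeability gives
$$\mathbb E\big\langle\lambda\hat s+\eta,\;P(\Delta'-R_{-1}'\eta')\big\rangle=0 .$$
By (13) and Lemma B.1,
$$\lambda|\langle R_{-1}\eta,P\Delta'\rangle|+\lambda|\langle\hat s,PR'_{-1}\eta'\rangle|\prec M^{-1/2}(\|\eta\|+\|\eta'\|).$$
Hence
$$\mathbb E\langle\lambda\hat s_{-1}+\eta,P\Delta'\rangle=\mathbb E\langle\eta,PR_{-1}'\eta'\rangle+O_\prec(\varepsilon).\tag{14}$$

On the left of (14), insert (12). The term containing $e$ is $O_\prec(\varepsilon)$ by (13). For the remaining terms, average over $x$ first. By (10),
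$$\mathbb E_x\big[\lambda\hat s_{-1}+\bar\eta_x+K_xW(x)\Delta(x)\big]=\bar R^{-1}\Delta/M .$$
So the left side equals $\mathbb E\langle\Delta,G\Delta'\rangle+O_\prec(\varepsilon)$.

On the right of (14), write $\eta=D_x(\hat s(x),1)$, and similarly for $\eta'$. Apply (9) with $U=\Lambda^{-1/2}P^*D_x$ and $U'=\Lambda^{-1/2}D_x$. This replaces $PR_{-1}'$ by $B_H$ at a cost $O_\prec(\varepsilon)$. The bound (9) is in operator norm, so the dependence of $\hat s(x)$ on the other samples causes no difficulty.

Now insert (12) on the right as well. Terms linear in $\Delta$ or $\Delta'$ are $O_\prec(\varepsilon)$, by independence and the bound on the mean. We obtain
$$\mathbb E\big\langle\Delta(x),(H-\mathcal TH)(x)\Delta'(x)\big\rangle=\mathbb E\langle\bar\eta_x,B_H\bar\eta_x'\rangle+O_\prec(\varepsilon).\tag{15}$$

It remains to solve $H-\mathcal TH=I$. Let $\|H\|_*=\sup_x\|W^{-1/2}HW'^{-1/2}\|$. Since $\bar RA_W\bar R\preceq\bar R$, Cauchy–Schwarz gives
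$$|\langle f,B_Hf'\rangle|\le\|H\|_*\,\|\bar R^{1/2}f\|\,\|\bar R'^{1/2}f'\| .$$
By (1), $W^{1/2}K_x^*\bar RK_xW^{1/2}=I-W\preceq I/(1+\tau)$. Thus
$$\|\mathcal TH\|_*\le[(1+\tau)(1+\tau')]^{-1/2}\|H\|_* .$$
The unique solution $H=\sum_{n\ge0}\mathcal T^nI$ has $\|H\|_\infty\prec1$, and $B_H$ is the unique solution of (3). With this choice, (15) is the covariance formula. Expanding the square gives the risk formula.

**Concentration.** Move the samples in a direction $(h_m)$ with $\sum|h_m|^2=1$, and denote derivatives by dots. Then
$$\dot{\hat s}=-R\sum_m\big(\dot\xi_{x^m}+\dot K_m\hat s(x^m)+K_m\dot K_m^*\hat s\big).$$
We have $\|\dot\xi_{x^m}\|+\|\dot K_m\|\le Cd^{-1/2}|h_m|$, and for any vectors $v_m$,
$$\Big\|R^{1/2}\sum_mK_mv_m\Big\|^2\le\sum_m|v_m|^2.\tag{16}$$
Lemma B.1 now gives $\|\dot{\hat s}\|_\rho\prec d^{-1/2}$, uniformly in the direction. The product Poincaré inequality proves the variance bound. ∎

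### B.4. Proof of Corollary 3.2

Put $v=\lambda/(\mu+\lambda)$. By (4), $(\mu+\lambda)g_\lambda(\mu)$ extends to a function of $v\in[0,1]$ with bounded supremum and Lipschitz constant. Let $n=\lceil(\log M)^{2/3}\rceil$. Jackson's theorem approximates this function within $C/n$ by a polynomial of degree less than $n$. Being bounded on $[0,1]$, the polynomial has coefficients at most $C^n$.

In the variable $t=\mu/\lambda$, this approximates $\lambda g_\lambda$ by $P(t)/(1+t)^n$, with $\deg P<n$. Replace the denominator by $\prod_{i=1}^n(1+i/n^3+t)$, which changes it by a factor $1+O(1/n)$. Partial fractions give $\lambda_i=\lambda(1+i/n^3)$ and numbers $\pi_i$ with
$$\Big|g_\lambda(\mu)-\sum_i\frac{\pi_i}{\mu+\lambda_i}\Big|\le\frac{C}{n(\mu+\lambda)},\qquad\sum_i|\pi_i|\le n^{Cn}=d^{o(1)} .$$
Theorem 3.1 therefore evaluates the risk of $\sum\pi_i\hat s_{\lambda_i}$.

The remaining error is at most $Cn^{-1}\|L^{1/2}R^{1/2}\|\,\|R^{1/2}\Xi\|$ in $L^2(\rho)$. Lemma B.3 and $\tau\ge c$ give $\mathbb ER\preceq C\Lambda^{-1}$. Splitting $\Xi$ into its mean and fluctuation then gives $\mathbb E\|R^{1/2}\Xi\|^2\le CM$. By Lemma B.1, the mean squared error is at most $C(\log M)/n^2=o(1)$.

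For the Landweber iteration, (4) follows by differentiating $[1-(1-\eta\mu)^{\lfloor1/\lambda\rfloor}]/\mu$, with a fixed step size $\eta\le1$.

For the $\nu$-method with $\nu\ge2$, the residual $h=1-\mu g_\lambda$ is a polynomial of degree $O(\lambda^{-1/2})$. Its qualification gives $|h|\le C$, $\mu^2|h|\le C\lambda^2$ and $|g_\lambda|\le C/\lambda$. Markov's inequality for polynomials, applied to $h$, $\mu^2h$ and $g_\lambda$, gives $|h'|\le C\lambda/(\mu+\lambda)^2$ and $|g'_\lambda|\le C/\lambda^2$. Together with $\mu g'_\lambda=-h'-g_\lambda$, these imply (4).

For the Stein estimator, expand $k$ in powers of $x\cdot y/\sigma^2$, retaining only values of $\chi$ in a fixed compact subset of $(0,\infty)$ of positive probability. Every term is a positive semidefinite kernel. With probability $1-d^{-D}$, the Gram matrix of the $j$-th term has diagonal entries at least $c_j$. Its other entries are $O_\prec(d^{-j/2})$.

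For large fixed $j$, Gershgorin's theorem shows that the Gram matrix of $k$ is at least $cI$. Thus $\mathbf 1_{\mu>0}=\min(1,M\mu/c)$ on the spectrum of $\hat L$. After this substitution the regularizer satisfies (4) when $\tau\asymp1$. ∎

### B.5. Proof of Theorem 3.3

We work in one scalar problem. Let $w=\lambda/\kappa$, viewed as a constant field. Then $R_w=(Mw)^{-1}(L+\kappa)^{-1}$, and the equation for $\kappa$ says that
$$1+\mathbb E[K_x^*R_wK_x]=1/w .$$
In particular $w\in\mathcal W$. By (T1), $|\Psi w(x)-w|\prec\varepsilon$ for $x\sim\rho$.

Fix $\delta>0$, and replace $w$ by $\Psi w$ on the set where they differ by more than $d^\delta\varepsilon$. This changes $R_w$ by $O(d^{-D})$ and gives a uniform approximate fixed point. Since $\delta$ is arbitrary, Lemma B.2 and (8) show that $\|R_w-\bar R\|_\Lambda\prec\varepsilon$ and $|W(x)-w|\prec\varepsilon$.

Thus (9) holds with $R_w$. The argument from (10) to (15) therefore applies with $(w,R_w)$ in place of $(W,\bar R)$.

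Here $\|\xi_x\|\le Cd^{-1/2}$. By (2), $\bar s=s_\kappa/w$ and $\bar\eta_x=K_xs_\kappa(x)$, up to errors $O_\prec(\varepsilon)$ in root mean square. Take $\lambda'=\lambda$ and $H=1$. The function $\mathcal T1=w^2MK_x^*R_wLR_wK_x$ has mean $q$, so it equals $q+O_\prec(\varepsilon)$ by (T1). Identity (15) becomes
$$(1-q)\,\mathbb E\|\Delta\|_\rho^2=q\,\|s_\kappa/w\|_\rho^2+O_\prec(\varepsilon).$$
Since $1-q\ge w\ge w_0$, the theorem follows. ∎

## C. Proof of Theorem 4.1

We construct an approximate solution of the normal equation. In this appendix, $X\lesssim Y$ and $X=\tilde O(Y)$ mean $X\prec(1+M/d)^CY$ with an absolute exponent $C$. In particular $M\lesssim d$.

Change variables to $z=x/\sigma$ and multiply fields by $\sigma/d$. The bandwidth becomes 1, and the estimator $\hat f$ minimizes
$$\sum_m\Big(|f(z^m)|^2+\frac2d\operatorname{div}f(z^m)\Big)+\tau\|f\|^2 .$$
Let $\xi_z$ now represent $d^{-1}\operatorname{div}f(z)$. For any $f\in\mathcal H$ and any vectors $v_m$, Lemma B.1 and (16) give
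$$M\|f-\hat f\|_\rho^2\prec\Big\|\Lambda^{-1/2}\Big(\tau f+\sum_m(\xi_{z^m}+K_mv_m)\Big)\Big\|^2+\sum_m|f(z^m)-v_m|^2.\tag{17}$$

**The sample.** Put $S=\sum_mz^m(z^m)^{\mathsf T}$ and $\bar\alpha=(\tau+\gamma)e^u/2$. By (T1), and by (T2) after truncation,
$$|z^m|^2=u+O_\prec(d^{-1/2}),\qquad|z^m\cdot z^n|\prec d^{-1/2}\ \ (m\ne n),\qquad\|S\|\lesssim1 .$$

Let $G=(S+\bar\alpha)^{-1}$. By the Sherman–Morrison formula, $z^m\cdot Gz^m=t_m/(1+t_m)$ with $t_m=z^m\cdot G_{-m}z^m$. By (T1), and because $G-G_{-m}$ has rank one,
$$t_m=\operatorname{tr}(G\Sigma)/\sigma^2+O_\prec(d^{-1/2}).$$
So the numbers $z^m\cdot Gz^m$ agree up to $O_\prec(d^{-1/2})$. Their average is $\operatorname{tr}(SG)/M\ge\operatorname{tr}S/[M(\|S\|+\bar\alpha)]$.

We also need, for either kernel and every $h\in\mathbb R^d$,
$$\|\Lambda^{-1/2}K_0h\|\prec(d^{-1/4}+M^{-1/2})|h|.\tag{18}$$
For independent $z,z'$ we have $k(z,z')=e^{-u}+O_\prec(d^{-1/2})$ and $k(z,0)=e^{-u/2}+O_\prec(d^{-1/2})$. Moreover $\mathcal K_{\rm cf}(z,z')=k(z,z')[I-(z-z')(z-z')^{\mathsf T}]$ and $\mathbb E(h\cdot z)^2\le C|h|^2/d$. Expanding the square gives $\|K_0h-e^{u/2}\mathbb EK_zh\|^2\prec d^{-1/2}|h|^2$. Now (7) proves (18).

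### C.1. Curl-Free Kernel

Let $Q=MG/\operatorname{tr}(SG)$ and $v_m=-Qz^m$. Then $\|Q\|\lesssim1$. The numbers $e_m=-1-v_m\cdot z^m$ are $\tilde O(d^{-1/2})$ and sum to zero.

Put $\omega(z)=e^{-|z|^2/2}$ and $\omega_m=\omega(z^m)$. Differentiating the kernel shows that $\xi_{z^m}+K_mv_m=\nabla\psi_m$, where
$$\psi_m(z)=\omega(z)\,\omega_m\,e^{z\cdot z^m}\big(\tilde e_m+\tilde v_m\cdot z+|z|^2/d\big),\qquad \tilde e_m=e_m+\frac{|z^m|^2}d,\quad\tilde v_m=v_m-\frac{2z^m}d .$$

**High degrees.** Let $E_j(t)=\sum_{i\ge j}t^i/i!$. Keeping the terms of degree at least three in $\psi_m/\omega$ gives
$$\psi_m^>=\omega\,\omega_m\big(\tilde e_mE_3+(\tilde v_m\cdot z)E_2+|z|^2E_1/d\big),$$
with each $E_j$ evaluated at $z\cdot z^m$. At its own sample point,
$$\nabla\psi_m^>(z^m)=\gamma v_m-ue^{-u}z^m+\tilde O(d^{-1/2}).\tag{19}$$

Now let $z$ be another sample point or a fresh point. Then $\nabla\psi_m^>(z)=c_mz+c_m'z^m+c_m''\tilde v_m$, where
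$$|c_m|\lesssim d^{-3/2}+d^{-1}|\tilde v_m\cdot z|,\qquad|c_m'|\lesssim d^{-1}+d^{-1/2}|\tilde v_m\cdot z|,\qquad|c_m''|\lesssim d^{-1}.$$
The matrices with columns $z^m$ and $\tilde v_m$ have norm $\tilde O(1)$. Thus $\sum|c_m|\lesssim d^{-1/2}$ and $\sum(c_m'^2+c_m''^2)\lesssim d^{-1}$, which gives
$$\Big|\sum_{m:\,z^m\ne z}\nabla\psi_m^>(z)\Big|\lesssim d^{-1/2}.\tag{20}$$

**Low degrees.** The remaining terms sum to $\omega(z)(h_0+h_1\cdot z+z^{\mathsf T}Hz)$, where
$$h_0=\sum_m\omega_m\tilde e_m,\qquad h_1=\sum_m\omega_m(\tilde e_mz^m+\tilde v_m),$$
$$H=\sum_m\omega_m\Big(\tfrac12\tilde e_mz^m(z^m)^{\mathsf T}+\tilde v_m(z^m)^{\mathsf T}+\tfrac1dI\Big).$$
We use $\omega_m=e^{-u/2}+O_\prec(d^{-1/2})$, $\sum e_m=0$ and $\|S\|\lesssim1$. They give
$$|h_0|\lesssim1,\qquad|h_1|\lesssim\sqrt M,\qquad H=-e^{-u/2}QS+h_2I+H',$$
with $|h_2|\lesssim1$ and Frobenius norm $|H'|\lesssim\sqrt{M/d}\lesssim1$.

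**The candidate.** Set $c_0=a/2+ue^{-u}/\tau$ and $c_1=h_2-e^{-u/2}M/\operatorname{tr}(SG)$. Let $f=\nabla\phi$, where
$$\phi=e^{u/2}\omega\Big(c_0-\frac a2z^{\mathsf T}Qz\Big)-\frac{c_1}\tau\,\omega\,(|z|^2+2-u)-\frac1\tau\sum_m\psi_m^> .$$
The middle term has gradient $-(c_1/\tau)\,\omega\,(u-|z|^2)z$. This is $\tilde O(d^{-1/2})$ at sample points and at fresh points. By (19) and (20),
$$f(z^m)=av_m-\Big(c_0-\frac a2\Big)z^m-\frac{\gamma v_m-ue^{-u}z^m}\tau+\tilde O(d^{-1/2})=v_m+\tilde O(d^{-1/2}).$$

Since $\tau ae^u/2=\bar\alpha$ and $Q(S+\bar\alpha)=MI/\operatorname{tr}(SG)$, the main quadratic terms cancel:
$$\tau\phi+\sum_m\psi_m=\omega\,\big(h_0'+h_1\cdot z+z^{\mathsf T}H'z\big),\qquad|h_0'|\lesssim1 .$$
The constant and quadratic parts have RKHS norm $\tilde O(1)$ by (T4). The linear part has gradient $K_0h_1$. Thus (17) and (18) give
$$\|f-\hat f\|_\rho^2\lesssim d^{-1/2}+M^{-1}.$$

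At a fresh point, (20) and (T1) give
$$f(z)=-aQz-\Big(c_0-\frac{a\operatorname{tr}(Q\Sigma)}{2\sigma^2}\Big)z+\tilde O(d^{-1/2}).$$
Since $dQ/\sigma^2=\Theta$ and $\operatorname{tr}(\Theta\hat\Sigma)=d$, the main term is $-A_{\rm cf}x$ in the original variables.

### C.2. Diagonal Kernel

Take $Q=(M/d)(S+2\bar\alpha)^{-1}$, $v_m=-Qz^m$ and $\tilde v_m=v_m-z^m/d$. The field $\xi_{z^m}+K_mv_m$ equals $\omega\,\omega_me^{z\cdot z^m}(\tilde v_m+z/d)$. Its part of degree at least two is
$$\psi_m^>=\omega\,\omega_m(\tilde v_mE_2+zE_1/d).$$
This equals $\gamma v_m+\tilde O(d^{-1/2})$ at $z^m$. The estimates leading to (20) bound the sum of the cross terms by $\tilde O(d^{-1/2})$.

The lower degrees sum to
$$\omega\big(h_0+e^{-u/2}(MI/d-QS)z+H'z\big),\qquad|h_0|\lesssim\sqrt M,\quad|H'|\lesssim1 .$$
Let $f=-ae^{u/2}\omega Qz-\tau^{-1}\sum_m\psi_m^>$. Then $f(z^m)=v_m+\tilde O(d^{-1/2})$, and the residual in (17) is $K_0h_0+\omega H'z$. So the same bound on $\|f-\hat f\|_\rho$ holds. At a fresh point, $f(z)=-aQz+\tilde O(d^{-1/2})$, which corresponds to $-A_{\rm diag}x$. ∎

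## D. Proof of Theorem 4.2

Under Assumption A.3, $J=-\mathbb E\Delta\log p\le Cd$, so $J\asymp d$. Constants in this appendix may depend on $\ell$ and $\delta$.

Let $\phi$ be smooth with polynomially bounded derivatives, and put $a_j=\mathbb E|\nabla^j\phi|^2$. For $\mathcal A=\Delta+s_p\cdot\nabla$, integration by parts gives $\|\nabla h\|_\rho^2=-\langle h,\mathcal Ah\rangle_\rho$ and Bochner's identity
$$\|\mathcal Ah\|_\rho^2=\|\nabla^2h\|_\rho^2-\mathbb E\big[\nabla h^{\mathsf T}(\nabla^2\log p)\nabla h\big].\tag{21}$$
Applied to the entries of $\nabla^{j-1}\phi$, these yield $a_j^2\le a_{j-1}(a_{j+1}+Ca_j)$. Thus $a_j\le ta_{j+1}+C_ta_{j-1}$ for every $t>0$. Induction on $j$ gives
$$a_j\le C(a_i+a_n)\qquad(i\le j\le n).\tag{22}$$

We also use the iterated Poincaré inequality. Choose $h\in\mathcal P_{n-1}$ with $\mathbb E\nabla^j(\phi-h)=0$ for all $j<n$, which is a triangular system. Then
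$$\|\phi-h\|_\rho^2+\|\nabla(\phi-h)\|_\rho^2\le Ca_n .\tag{23}$$

**Lemma D.1.** *For either kernel and large $d$, the following hold.*

*(i) Every $f\in\mathcal H$ satisfies $\|f-\Pi f\|_\rho^2\le C(d^{-\ell-1}\|f\|^2+d^{-1}\|f\|_\rho^2)$.*

*(ii) For each $F\in\mathcal F$ there is $f\in\mathcal H$ with $\|f-F\|_\rho\prec d^{-1/2}\|F\|_\rho$ and $\|f\|^2\le Cd^\ell\|F\|_\rho^2$.*

*Proof.* (i) Apply (T4) with the origin moved to $x$. The Leibniz rule gives
$$\Big|\nabla^n\phi(x)+\sum_{1\le i\le n/2}c_{n,i}\,\sigma^{-2i}\operatorname{Sym}\big(I^{\otimes i}\otimes\nabla^{n-2i}\phi(x)\big)\Big|^2\le Cd^{-n}\|\phi\|_k^2,\tag{24}$$
where $|\sigma^{-2i}I^{\otimes i}|^2\le Cd^{-i}$.

For the diagonal kernel, take $n=\ell+1$ and let $\phi$ be a coordinate of $f$. By (22) and (24),
$$a_n\le Cd^{-n}\|\phi\|_k^2+C(a_0+a_n)/d .$$
Absorb the last $a_n$, apply (23), and sum over coordinates.

For the curl-free kernel, let $f=\nabla\phi$, so that $\|\phi\|_k^2\asymp d\|f\|^2$. When $n$ is odd, the undifferentiated function $\phi$ does not occur in (24). The same absorption gives
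$$a_n\le C(d^{1-n}\|f\|^2+a_1/d).$$
For odd $\ell$, take $n=\ell+2$ and apply (23).

For even $\ell$, first take $n=\ell+3$. By (22), $a_j\le C(a_1+d^{-\ell-2}\|f\|^2)$ for $1\le j\le\ell+3$. Now use (24) with $n=\ell+2$. Replace the undifferentiated $\phi(x)$ by its mean, at a mean squared cost of at most $Ca_1/d$. The resulting constant tensor is a multiple of $\nabla^{\ell+2}|x|^{\ell+2}$. Hence, for some real $t$,
$$\mathbb E\big|\nabla^{\ell+2}(\phi-t|x|^{\ell+2})\big|^2\le C(d^{-\ell-1}\|f\|^2+a_1/d),$$
and (23) applies.

(ii) Put $y=(|x|^2-\operatorname{tr}\Sigma)/2\sigma^2$ and $\theta=\sqrt d\,y$. Then $e^{-y}\le C$ and $|y|\prec d^{-1/2}$. By (T1), all fixed moments of $\theta$ and $|\nabla\theta|$ are bounded.

For $h\in\mathcal P_n$, (22) gives $\|\nabla^jh\|_\rho\le C\|h\|_\rho$. Expand $\nabla^jh(0)$ in a Taylor series around $x\sim\rho$ and take expectations. Together with (T4), this gives
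$$|\nabla^jh(0)|\le Cd^{(n-j)/2}\|h\|_\rho,\qquad\|e^{-y}h\|_k^2\le Cd^n\|h\|_\rho^2 .$$
The first bound also makes the event where $|y|$ is atypically large negligible.

For the diagonal kernel, take $f=e^{-y}F$. For $F=\nabla h$ with $h\in\mathcal P_{\ell+1}$ centered, take
$$f=\nabla(e^{-y}h)=e^{-y}(F-xh/\sigma^2).$$
The claimed bounds follow from $\|h\|_\rho\le C\|F\|_\rho$.

It remains to treat $\ell=2m$ and $F=t\nabla\theta^{m+1}+\nabla h$, with $h\in\mathcal P_{\ell+1}$. Since $|\nabla^{\ell+2}\theta^{m+1}|\asymp1$, (22) gives
$$|t|\le C\|F\|_\rho,\tag{25}$$
and therefore $\|\nabla h\|_\rho\le C\|F\|_\rho$. So it suffices to approximate $\nabla\theta^{m+1}$. Take
$$\phi=-(m+1)!\,d^{(m+1)/2}\,e^{-y}\sum_{i\le m}\frac{y^i}{i!},\qquad\text{for which}\qquad\nabla\phi=e^{-y}\nabla\theta^{m+1}.$$
By (T4), $e^{-y}(|x|^2/\sigma^2)^i$ has squared norm at most $Cd^i$. Thus $\|\phi\|_k^2\le Cd^{2m+1}$ and $\|\nabla\phi\|^2\le Cd^\ell$. ∎

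**Lemma D.2.** *Under Assumptions A.1 and A.2 and condition (5),*
$$\mathbb E\|\hat s^g_\lambda-s_\lambda\|_\rho^2\prec J/\tau+\lambda\|s_\lambda\|^2 .$$
*For Tikhonov regularization the second term can be dropped.*

*Proof.* The vector $Z=\hat\zeta+(\hat L+\lambda)s_\lambda$ is an average of i.i.d. centered vectors, and $\mathbb E\|Z\|^2\le CJ/M$. We have
$$\hat s^g_\lambda-s_\lambda=-g_\lambda(\hat L)Z+\big[g_\lambda(\hat L)(\hat L+\lambda)-I\big]s_\lambda .$$
The bracket vanishes for Tikhonov regularization. In general, (5) gives
$$\|(\hat L+\lambda)^{1/2}(\hat s^g_\lambda-s_\lambda)\|^2\le C\big(\|Z\|^2/\lambda+\lambda\|s_\lambda\|^2\big).$$
Lemma B.1 converts this into the stated bound. ∎

**Part 1.** By (5) and Lemma B.1, $\|\hat s^g_\lambda\|^2\prec Md$ and $\|\hat s^g_\lambda\|_\rho^2\prec d$. Lemma D.1(i) gives $\|\hat s^g_\lambda-\Pi\hat s^g_\lambda\|_\rho^2\prec d^{1-\delta}$. The lower bound follows from the triangle inequality.

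**Part 2.** Let $\mathcal E=\|s_\lambda-s_p\|_\rho^2+\lambda\|s_\lambda\|^2$. Use Lemma D.1(ii) with $F=\Pi s_p$ to construct a competitor. Since $\lambda\le d^{-\ell-\delta}$, this gives $\mathcal E\le\mathcal R+O(d^{1-c})$.

In particular $\|s_\lambda\|^2\le CMd$, so Lemma D.1(i) gives $\|s_\lambda-\Pi s_\lambda\|_\rho^2=O(d^{1-c})$. By orthogonality,
$$\mathcal E\ge\mathcal R+\|\Pi(s_\lambda-s_p)\|_\rho^2+\lambda\|s_\lambda\|^2-O(d^{1-c}).$$
Hence $\|s_\lambda-\Pi s_p\|_\rho^2+\lambda\|s_\lambda\|^2=O(d^{1-c})$. Lemma D.2 and $\tau\ge d^\delta$ finish the proof.

**Part 3.** The first two rows follow from $\mathbb Es_p=0$ and $\mathbb E[s_p(x)x^{\mathsf T}]=-I$. For $\ell=0$ the two projections are $0$ and $-(d/\operatorname{tr}\Sigma)\,x$. For $\ell=1$ both equal $-\Sigma^{-1}x$.

Let $\ell\ge2$, $F=\Pi_{\rm diag}s_p$ and $e=s_p-F$. Then
$$\mathcal R_{\rm cf}=\mathcal R_{\rm diag}+\|F-\Pi_{\rm cf}s_p\|_\rho^2-2\langle e,\Pi_{\rm cf}s_p\rangle_\rho .$$
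For odd $\ell$ the last term vanishes. For $\ell=2m$, only the component $t\nabla\theta^{m+1}$ of $\Pi_{\rm cf}s_p$ contributes, and $|t|\le C\sqrt d$ by (25). Since $\nabla\theta=\sqrt d\,x/\sigma^2$,
$$|\langle e,\Pi_{\rm cf}s_p\rangle_\rho|\le C\,\big|\mathbb E[\theta^m\,x\cdot e]\big|\le C\|x\cdot e\|_\rho .$$

The function $x\cdot e$ is orthogonal to $\mathcal P_{\ell-1}$, so its norm equals its distance from that space. Identity (21) with $h=|x|^2/2$ gives $\|x\cdot s_p+d\|_\rho^2\le Cd$. Moreover,
$$\nabla^\ell(x\cdot F)=\sum_ix_i\nabla^\ell F_i+\ell\operatorname{Sym}\nabla^{\ell-1}F .$$
The tensors $\nabla^\ell F_i$ are constant and $\|\Sigma\|\le C$. By (22), the mean square of the right side is at most $C\|F\|_\rho^2\le Cd$. By (23), $x\cdot F$ is therefore within $C\sqrt d$ of $\mathcal P_{\ell-1}$. Hence $\|x\cdot e\|_\rho\le C\sqrt d$, which proves the last row. ∎
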